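\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\loss}{\mathcal L}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\DeclareMathOperator{\Tr}{Tr}

\title{Simplicity Bias via a Single Lyapunov Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gatmiry, Li, Reddi and Jegelka proved that, for a class of two-layer networks, label noise SGD with a small step size reaches the flattest interpolating network from any initialization, and that all neurons of this network compute the same feature on the training data. Their proof passes to a limiting flow through Katzenberger's theorem and then studies the Riemannian Hessian of the sharpness. We give a short, self-contained proof that does neither. An elementary integral identity yields a Polyak--\L{}ojasiewicz inequality for the sharpness. This inequality gives a Lyapunov function for the SGD iterates themselves, valid from the first step, and Markov's inequality finishes the proof. The $\beta$-normality assumption of the original theorem is not needed.
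\end{abstract}

\section{Introduction}

Noise in the labels pushes gradient descent toward interpolating networks at which the trace of the Hessian of the loss, called the \emph{sharpness}, is small \citep{blanc,damian,lwa}. \citet{glrj} found a nonlinear model in which this bias provably produces simple features. The loss is
\[
\loss(\theta)=\sum_{i=1}^n r_i(\theta)^2,\qquad r_i(\theta)=\sum_{j=1}^m\phi(\theta_j^\top x_i)-y_i .
\]
Label noise SGD with step size $\eta$ is the iteration
\begin{equation}\label{eq:sgd}
\theta[t+1]=\theta[t]-2\eta\sum_{i=1}^n\big(r_i(\theta[t])+\zeta_{t,i}\big)\,Dr_i(\theta[t]),
\end{equation}
where $D$ is the Euclidean derivative and the $\zeta_{t,i}\sim\mathcal N(0,\sigma^2)$ are independent. Their main theorem says that this iteration minimizes the sharpness globally among interpolating networks, and so drives the feature matrix to rank at most one.

Their proof has two layers. The first replaces SGD by a gradient flow on the manifold of zero loss. It invokes Theorem~4.6 of \citet{lwa}, which rests on the weak convergence theory of \citet{katz}. The second layer analyzes the flow in two phases. It computes the Riemannian Hessian of the sharpness, proves geodesic convexity near approximate stationary points under a condition called $\beta$-normality, and then converts a small gradient into closeness to the optimum. This suggests a question:
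\begin{quote}
\emph{Can global convergence be read off directly from the effect of one step of SGD?}
\end{quote}
We show that it can. The following is Theorem~1.1 of \citet{glrj}. We prove it under Assumptions~\ref{as:phi} and~\ref{as:data}, which are two of their three assumptions.

\begin{theorem}[Global convergence of label noise SGD]\label{thm:main}
For every initialization $\theta[0]$ there is a constant $C$, depending only on $\loss$ and $\theta[0]$, with the following property. For all $\epsilon\in(0,1)$ and $\sigma>0$ there is $\eta_0>0$ such that, if $0<\eta\le\eta_0$ and $T=\lceil C\log(2/\epsilon)\,\eta^{-2}\sigma^{-2}\rceil$, then with probability at least $1-\epsilon$,
\begin{enumerate}
\item $\loss(\theta[T])\le\epsilon$;
\item $\Tr D^2\loss(\theta[T])\le\inf_{\theta:\loss(\theta)=0}\Tr D^2\loss(\theta)+\epsilon$;
\item $|\theta_j[T]^\top x_i-\phi^{-1}(y_i/m)|\le\epsilon$ for all $i$ and $j$.
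\end{enumerate}
\end{theorem}

The proof rests on two ideas.
\begin{itemize}
\item {\bf Convexity in the post-activations.} In the variables $\phi(\theta_j^\top x_i)$, the zero loss constraint is affine and the sharpness is convex. Written as an integral identity, this fact bounds the excess sharpness $E$ below by the squared distance to the optimum, and above by its squared gradient along the manifold.
\item {\bf One Lyapunov function.} Let $\Phi(\theta)$ be the limit of the gradient flow of $\loss$ started at $\theta$, and put $U=E\circ\Phi+\loss^2$. Away from the manifold, a step of SGD decreases $U$ in expectation at order $\eta$. On the manifold, the noise decreases it at order $\eta^2$. The same holds for powers of $U$, and a high power gives a high probability bound.
\end{itemize}
Beyond calculus and elementary probability, we use only Gr\"onwall's inequality and the differentiable dependence of an ODE on its initial value.

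\section{Related Work}

\paragraph{Implicit Bias of Label Noise.}
The drift toward low sharpness was identified by \citet{blanc} and developed by \citet{damian}, \citet{lwa} and \citet{shalova}. The only earlier proof of Theorem~\ref{thm:main} that we know is that of \citet{glrj}. We share with it the formula for the sharpness and the elementary bounds \eqref{eq:jac} and \eqref{eq:grad}, all rederived below.

Composing with $\Phi$ to cancel the fast motion is the idea of \citet{katz}. \citet{lwa} computed the remaining drift by differentiating the invariance of $\Phi$, and our identity \eqref{eq:trace} is a scalar form of their computation. \citet[Section~3.2]{ss} present the corresponding one-step expansion as a heuristic, and rely on \citet{lwa} for the proof. \citet{ajs} use the sharpness at $\Phi(\theta)$ as a potential in discrete time, to show that other perturbed gradient methods, started near the manifold, find approximate stationary points of the sharpness. Here the added term $\loss^2$ lets one function cover the whole trajectory, so that no limit process has to be identified.

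\paragraph{Classical Tools.}
Gradient domination goes back to \citet{polyak}. Convexity after a change of variables is known as hidden convexity; see \citet{fhh}. Bounding exit probabilities by a stopped Lyapunov function is standard \citep{kushner}. The smoothness of limit maps such as $\Phi$ is due to \citet{falconer}; see also \citet{bcr}. For path length bounds in nonlinear least squares, see \citet{os}. Appendix~\ref{app:limit} proves directly what we need about $\Phi$.

\section{Main Results}

{\bf Problem Setup.}
The parameter is $\theta=(\theta_1,\dots,\theta_m)\in\R^{md}$. The inputs $x_1,\dots,x_n\in\R^d$ are unit vectors, as in \citet{glrj}, and form the columns of a matrix $X$. We write $\M=\{\theta:\loss(\theta)=0\}$.

\begin{assumption}[Activation]\label{as:phi}
The function $\phi$ is $C^3$, with $\phi'\ge\varrho_1>0$ and $\phi'''\ge\varrho_2>0$ on $\R$.
\end{assumption}

\begin{assumption}[Data]\label{as:data}
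$X^\top X\succeq\mu I$ for some $\mu>0$.
\end{assumption}

Put $z_{ij}=\theta_j^\top x_i$ and $\nu_i=\phi^{-1}(y_i/m)$, and let $J$ be the Jacobian of $r=(r_1,\dots,r_n)$. The $j$th block of $J^\top v$ is $\sum_i v_i\phi'(z_{ij})x_i$. Hence, at every $\theta$,
\begin{equation}\label{eq:jac}
JJ^\top\succeq aI,\qquad a=m\mu\varrho_1^2 .
\end{equation}
So $\M$ is a manifold with tangent spaces $\ker J$, and $D\loss=2J^\top r$ vanishes only on $\M$. On $\M$ we have $D^2\loss=2J^\top J$, and therefore $\Tr D^2\loss=2\sum_{i,j}\phi'(z_{ij})^2$. Define the \emph{excess sharpness}
\[
E(\theta)=\sum_{i,j}\big(\phi'(z_{ij})^2-\phi'(\nu_i)^2\big),
\]
so that $\Tr D^2\loss-2E$ is constant on $\M$. Let $\nabla E$ be the orthogonal projection of $DE$ onto $\ker J$.

\subsection{Characterization of Stationary Points}

\begin{theorem}[Growth and gradient domination]\label{thm:pl}
Let $c=\max_i|\phi''(\nu_i)|/\sqrt{\varrho_1^3\varrho_2}$. At every $\theta\in\M$,
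\[
\text{\rm(a)}\quad E\ge\varrho_1\varrho_2\sum_{i,j}(z_{ij}-\nu_i)^2,
\qquad\qquad
\text{\rm(b)}\quad \|\nabla E\|^2\ge\frac{4\mu\varrho_1\varrho_2\,E}{1+c\sqrt E}.
\]
\end{theorem}

In particular, every stationary point of the sharpness on $\M$ is a global minimizer, and the minimizers are the points with $z_{ij}=\nu_i$ for all $i,j$. This recovers Theorem~3.3 of \citet{glrj}.

\subsection{Convergence Rate}

The proof of Theorem~\ref{thm:main} does not use the sharpness flow. Its exponential convergence is nevertheless immediate from Theorem~\ref{thm:pl}.

\begin{corollary}[The sharpness flow]\label{cor:flow}
Let $\dot\theta=-\nabla E(\theta)$ with $\theta(0)\in\M$, and let $E_0=E(\theta(0))$. Then for all $t\ge0$,
\[
E(\theta(t))\le E_0\exp\big(2c\sqrt{E_0}-4\mu\varrho_1\varrho_2t\big).
\]
Both $\max_{i,j}|z_{ij}(t)-\nu_i|$ and $\|\nabla E(\theta(t))\|$ are $O(e^{-2\mu\varrho_1\varrho_2t})$.
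\end{corollary}

This is the counterpart of Theorem~3.5 of \citet{glrj}, which gives the rate $e^{-\mu\varrho_1\varrho_2t/2}$ after a waiting time that depends on $\beta$.

\section{Proofs}

\subsection{Additional Notation}

Both \eqref{eq:sgd} and the sharpness flow change each $\theta_j$ only by vectors in the span of the data. These changes, and all quantities in the statements above, depend only on the projections of the $\theta_j$ onto that span. We may therefore assume $d=n$. Then $X$ is invertible, and there is a unique $\theta^*\in\M$ with $z_{ij}=\nu_i$ for all $i,j$. Also $XX^\top\succeq\mu I$, so
\begin{equation}\label{eq:dist}
\sum_{i,j}(z_{ij}-\nu_i)^2\ge\mu\|\theta-\theta^*\|^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:pl}}

On $\M$ we have $\sum_j\big(\phi(z_{ij})-\phi(\nu_i)\big)=0$ for each $i$. So for \emph{every} $\alpha\in\R^n$,
\begin{equation}\label{eq:identity}
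E=\sum_{i,j}\int_{\nu_i}^{z_{ij}}2\phi'(s)\big(\phi''(s)-\alpha_i\big)\,ds .
\end{equation}
The two inequalities come from two choices of $\alpha$.

For (a), take $\alpha_i=\phi''(\nu_i)$. The integrand then has the sign of $s-\nu_i$ and absolute value at least $2\varrho_1\varrho_2|s-\nu_i|$. So each integral is at least $\varrho_1\varrho_2(z_{ij}-\nu_i)^2$.

For (b), take the $\alpha$ for which $\nabla E=DE-2J^\top\alpha$, and put $q_{ij}=\phi''(z_{ij})-\alpha_i$. The $j$th block of $\nabla E$ is $2\sum_i\phi'(z_{ij})q_{ij}x_i$, so
\begin{equation}\label{eq:grad}
\|\nabla E\|^2\ge4\mu\sum_{i,j}\phi'(z_{ij})^2q_{ij}^2\ge4\mu\varrho_1\sum_{i,j}\phi'(z_{ij})\,q_{ij}^2 .
\end{equation}
Fix $i,j$ and drop the indices. For $s$ between $\nu$ and $z$, the convexity of $\phi'$ and (a) give
\[
\phi'(s)\le\max\{\phi'(z),\phi'(\nu)\}\le\phi'(z)+|\phi''(\nu)|\,|z-\nu|\le(1+c\sqrt E)\,\phi'(z),
\]
while $\phi'''\ge\varrho_2$ gives $\operatorname{sign}(z-\nu)\,(\phi''(s)-\alpha)\le|q|-\varrho_2|z-s|$. The integral in \eqref{eq:identity} is therefore at most
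\[
2(1+c\sqrt E)\,\phi'(z)\int_0^{|q|/\varrho_2}(|q|-\varrho_2u)\,du=\frac{1+c\sqrt E}{\varrho_2}\,\phi'(z)\,q^2 .
\]
Summing over $i,j$ and comparing with \eqref{eq:grad} proves (b). \qed

\begin{proof}[Proof of Corollary~\ref{cor:flow}]
We have $\dot E=-\|\nabla E\|^2\le0$. By (a) and \eqref{eq:dist}, the flow stays in a compact set, so it exists for all time. By (b), $\frac{d}{dt}(\log E+2c\sqrt E)\le-4\mu\varrho_1\varrho_2$ as long as $E>0$, which gives the bound on $E$. The other two bounds follow from (a) and \eqref{eq:dist}, because $\nabla E$ is $C^1$ and vanishes at $\theta^*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We begin with a standard consequence of \eqref{eq:jac}, proved in Appendix~\ref{app:limit}.

\begin{lemma}[The limit map]\label{lem:limit}
The gradient flow of $\loss$ from any $\theta$ converges to a point $\Phi(\theta)\in\M$ with $\|\Phi(\theta)-\theta\|\le\sqrt{\loss(\theta)/a}$. The map $\Phi$ is $C^2$.
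\end{lemma}

\paragraph{The Lyapunov function.}
Let
\[
U=E\circ\Phi+\loss^2 .
\]
This function is $C^2$, nonnegative, and equal to $E$ on $\M$. Since $\Phi$ is constant along the gradient flow of $\loss$,
\begin{equation}\label{eq:first}
\langle DU,D\loss\rangle=2\loss\,\|D\loss\|^2 .
\end{equation}
Lemma~\ref{lem:limit}, Theorem~\ref{thm:pl}(a) and \eqref{eq:dist} give
\begin{equation}\label{eq:proper}
\|\theta-\theta^*\|\le\|\theta-\Phi(\theta)\|+\|\Phi(\theta)-\theta^*\|\le\frac{U(\theta)^{1/4}}{\sqrt a}+\frac{U(\theta)^{1/2}}{\sqrt{\mu\varrho_1\varrho_2}},
\end{equation}
so the sublevel sets of $U$ are compact. Set
\[
R=U(\theta[0])+1,\qquad\Omega=\{U\le2R\},\qquad\kappa=\frac{4\mu\varrho_1\varrho_2}{1+c\sqrt{2R}} .
\]
By Theorem~\ref{thm:pl}(b), $\|\nabla E\|^2\ge\kappa E$ on $\M\cap\Omega$.

Fix an integer $k$ with $2^{-k}\le\epsilon/2$. Let $W=\chi(U)$, where $\chi$ is smooth and nondecreasing on $[0,\infty)$, equals $u^k$ for $u\le2R$, and is constant for $u\ge3R$. Thus $W=U^k$ on $\Omega$, and $W$ is constant outside a compact set.

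\begin{lemma}[One step of SGD]\label{lem:step}
Let $\theta^+$ be the result of one step of \eqref{eq:sgd} from $\theta$. As $\eta\to0$, uniformly over $\theta\in\Omega$,
\[
\Ex\,W(\theta^+)\le(1-k\kappa\sigma^2\eta^2)\,W(\theta)+o(\eta^2).
\]
\end{lemma}

\begin{proof}
Write $\theta^+=\theta-\eta g$ with $g=D\loss+2J^\top\zeta$. On $\Omega$ we have $\|g\|=O(1+\|\zeta\|)$, and $D^2W$ is bounded and uniformly continuous on the whole space. Taylor's formula and dominated convergence give, uniformly on $\Omega$,
\begin{equation}\label{eq:taylor}
\Ex\,W(\theta^+)=W-\eta A+\eta^2B+o(\eta^2),\qquad A=\langle DW,D\loss\rangle,\quad B=\tfrac12\Tr\big(D^2W\;\Ex[gg^\top]\big).
\end{equation}
Both $A$ and $B$ are continuous. By \eqref{eq:first}, $A=2\chi'(U)\loss\|D\loss\|^2$. So $A\ge0$ everywhere, and $A>0$ on $\Omega\setminus\M$.

We next compute $B$ at a point $\theta\in\M\cap\Omega$. Put $H=D^2\loss=2J^\top J$. Then $\Ex[gg^\top]=2\sigma^2H$, so $B=\sigma^2\Tr(D^2W\,H)$. The formula for $A$ shows that $A(\theta+h)=O(\|h\|^4)$. On the other hand, expanding the two factors of $\langle DW,D\loss\rangle$ about $\theta$ gives
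\[
A(\theta+h)=\langle DW,Hh\rangle+\Big(\langle D^2W\,h,Hh\rangle+\tfrac12D^3\loss[h,h,DW]\Big)+o(\|h\|^2).
\]
Hence the linear and quadratic terms both vanish. The linear term gives $H\,DW=0$, so $DW$ is tangent to $\M$. Since $W=\chi(E)$ on $\M$, it follows that $DW=kE^{k-1}\nabla E$. Summing the quadratic term over an orthonormal basis of vectors $h$ gives
\begin{equation}\label{eq:trace}
\Tr(D^2W\,H)=-\tfrac12\big\langle DW,\,D\Tr D^2\loss\big\rangle=-kE^{k-1}\|\nabla E\|^2\le-k\kappa W .
\end{equation}
The second equality holds because $DW$ is tangent and $\Tr D^2\loss-2E$ is constant on $\M$.

Thus $Q=B+k\kappa\sigma^2W$ is nonpositive on $\M\cap\Omega$. For any $\delta>0$, the compact set $\Omega\cap\{Q\ge\delta\}$ misses $\M$. So $A$ has a positive lower bound on this set, and $Q\le A/\eta$ there once $\eta$ is small. Consequently $Q-A/\eta\le\delta$ on all of $\Omega$ for small $\eta$. Since $\delta$ is arbitrary, \eqref{eq:taylor} proves the lemma.
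\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $S>0$, and put $T=\lceil S\eta^{-2}\sigma^{-2}\rceil$ and $\gamma=\kappa\sigma^2\eta^2$. Define
\[
\tau=\inf\{t\ge0:U(\theta[t])>2Re^{-\gamma t}\},\qquad Y_t=e^{k\gamma t}\,W(\theta[t])\ge0 .
\]
Then $Y_0\le R^k$. If $\tau$ is finite, then $Y_\tau\ge(2R)^k$, because $\chi$ is nondecreasing. For $t<\tau\wedge T$ the iterate lies in $\Omega$, so Lemma~\ref{lem:step} gives
\[
\Ex\big[Y_{t+1}\,\big|\,\theta[0],\dots,\theta[t]\big]\le Y_t+e^{k\gamma T}o(\eta^2).
\]
As $\eta\to0$, both $\gamma T$ and $\eta^2T$ stay bounded. Summing over $t$ therefore yields
\[
(2R)^k\,\mathbb P(\tau\le T)\le\Ex\,Y_{\tau\wedge T}\le R^k+o(1).
\]
So $\mathbb P(\tau\le T)\le2^{-k}+o(1)\le\epsilon$ for all sufficiently small $\eta$.

On the event $\tau>T$ we have $U(\theta[T])\le2Re^{-\kappa S}$, and \eqref{eq:proper} gives $\|\theta[T]-\theta^*\|\le C_1e^{-\kappa S/4}$. The functions $\loss$, $\Tr D^2\loss$ and $z_{ij}$ are $C^1$, so they have a common Lipschitz constant $C_2$ on a ball containing $\Omega$. At $\theta^*$ they equal $0$, $\inf_\M\Tr D^2\loss$ and $\nu_i$ respectively, the second by Theorem~\ref{thm:pl}(a). All three conclusions thus hold once $C_1C_2e^{-\kappa S/4}\le\epsilon$. The constants $C_1$, $C_2$ and $\kappa$ depend only on $\loss$ and $\theta[0]$, so we may take $S=C\log(2/\epsilon)$ with $C$ as in the statement.
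\end{proof}

\paragraph{Remarks on the Hypotheses.}
Given $\phi'\ge\varrho_1$, the pointwise condition $\phi'''>0$ suffices for Theorem~\ref{thm:main}. With $\alpha_i=\phi''(\nu_i)$, each integral in \eqref{eq:identity} is still nonnegative and tends to infinity with $|z_{ij}|$. So $E|_\M$ and $U$ still have compact sublevel sets. One then takes $\varrho_2$ to be the minimum of $\phi'''$ on a compact interval that contains all the $z_{ij}$ for $\theta\in\M\cap\Omega$.

The summary table of \citet{glrj} also lists $\phi(z)=z^3$, which does not satisfy the hypotheses of their theorem. Convergence from every initialization fails for this activation whenever some label is nonzero, since $\theta=0$ is a fixed point of \eqref{eq:sgd}.

\section{Conclusion}

The theorem of \citet{glrj} follows from the identity \eqref{eq:identity} and a second-order expansion of a single SGD step. The network enters only through \eqref{eq:jac} and Theorem~\ref{thm:pl}, and the argument applies unchanged to any i.i.d.\ label noise with mean zero and variance $\sigma^2$. Like the original proof, it gives no explicit value for the threshold $\eta_0$. Such a value would follow from a quantitative form of Lemma~\ref{lem:step}.

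\appendix

\section{Proof of Lemma~\ref{lem:limit}}\label{app:limit}

Let $\xi(t)$ be the gradient flow of $\loss$ with $\xi(0)=\theta$, and let $v(t)=r(\xi(t))$. With $J$ evaluated at $\xi$,
\begin{equation}\label{eq:ode}
\dot\xi=-2J^\top v,\qquad\dot v=-2JJ^\top v .
\end{equation}
If $v(0)=0$, the flow is constant. Otherwise $v$ never vanishes, and \eqref{eq:jac} gives
\[
-\frac{d}{dt}\|v\|=\frac{2\|J^\top v\|^2}{\|v\|}\ge\sqrt a\,\|\dot\xi\|\ge2a\|v\| .
\]
So the trajectory has length at most $\|v(0)\|/\sqrt a$ and exists for all time, and $\|v(t)\|\le e^{-2at}\|v(0)\|$. This proves the first assertion.

Now let $\theta$ range over a ball. The trajectories stay in one compact set, and all constants below are uniform over the ball. Since $D\loss$ is $C^2$, both $\xi(t)$ and $v(t)$ are $C^2$ in $\theta$. We claim that every partial derivative $\partial$ in $\theta$ of order at most two satisfies
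\[
\partial\xi=O(1),\qquad\partial v=O(e^{-at}),\qquad\partial\dot\xi=O(e^{-at}).
\]
The last bound makes $\xi(t)$ converge in $C^2$ as $t\to\infty$, so the claim implies that $\Phi$ is $C^2$.

We use induction on the order, the case of order zero being done. Apply $\partial$ to \eqref{eq:ode}. Apart from $-2J^\top\partial v$ and $-2JJ^\top\partial v$, each resulting term is a lower-order derivative of $v$, which is $O(e^{-at})$, times a factor of size $O(1+\|\partial\xi\|)$. Hence, for some constant $K$ and almost every $t$,
\begin{align*}
\|\partial\dot\xi\|&\le K\|\partial v\|+Ke^{-at}(1+\|\partial\xi\|),\\
\tfrac{d}{dt}\|\partial v\|&\le-2a\|\partial v\|+Ke^{-at}(1+\|\partial\xi\|).
\end{align*}
The function $w=1+\|\partial\xi\|+\frac K{2a}\|\partial v\|$ therefore satisfies $\dot w\le K(1+\frac K{2a})e^{-at}w$. By Gr\"onwall's inequality it is bounded, so $\partial\xi=O(1)$. The second inequality now gives $\partial v=O(e^{-at})$, and then the first gives $\partial\dot\xi=O(e^{-at})$. \qed

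\end{document}
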